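# Admissibility and Inadmissibility of the Positive Part Estimator for Location Vectors of Spherically Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation $X$ in $\mathbb R^p$ has density $f(\|x-\theta\|)$, coordinate variance $\sigma^2<\infty$ and support radius $R\le\infty$. The loss is squared error. The positive part James–Stein estimator $(1-c/\|X\|^2)^+X$ is known to be inadmissible for the normal distribution, and this paper examines the question for general $f$.

For $p\ge4$ and nonincreasing $f$, the estimator is inadmissible unless $c=R^2$. For $p\ge3$, $c=R^2<\infty$, and nonincreasing $f$ satisfying a regularity condition near $R$, it is admissible if and only if $E(R-\|X-\theta\|)^{-2}=\infty$. The admissible cases include all spherical normal and $t$ distributions truncated at radius $\sqrt c$.

Suppose instead that $p\ge4$, that $\sigma^2$ is known, and that $f$ is only known to be a nonincreasing member of a class studied by Bock which contains the normal density. Then the estimator is admissible if and only if $c\ge(p+2)\sigma^2$. It is both admissible and minimax exactly when $p+2\le c/\sigma^2\le2(p-2)$.

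*Key Words and Phrases.* Admissibility, positive part estimator, minimax estimation, spherical symmetry, stepwise Bayes estimator, Bessel potential.

*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62J07.

## Section 1. Introduction

A vector $\theta\in\mathbb R^p$, $p\ge3$, is to be estimated from $X=\theta+Z$, where $Z$ has density $f(\|z\|)$. The loss is $\|\hat\theta-\theta\|^2$. Throughout,
$$E\|Z\|^2=p\sigma^2<\infty,\qquad R=\operatorname{ess\,sup}\|Z\|\in(0,\infty].$$
A nonincreasing $f$ is always taken to be right continuous. The estimator $X$ is minimax, with risk $p\sigma^2$.

Take the origin as a prior guess for $\theta$. For $c>0$, the estimator of James and Stein [9] and its positive part [1] are
$$\delta_c(X)=(1-c/\|X\|^2)X,\qquad \delta_c^+(X)=(1-c/\|X\|^2)^+X .$$
Berger [2], Brandwein and Strawderman [5] and Bock [4] found ranges of $c$ for which such estimators are minimax. Put
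$$F(r)=\int_r^\infty uf(u)\,du,\qquad q(r)=F(r)/f(r)\quad\text{where } f(r)>0.$$
The following case of Theorem 2 and Corollary 1 of [4] will be used.

**(B)** *If $p\ge4$, both $f$ and $q$ are nonincreasing, and $c\le2(p-2)\sigma^2$, then $\delta_c$ has risk at most $p\sigma^2$, and $\delta_c^+$ is at least as good as $\delta_c$.*

The question considered here is whether $\delta_c^+$ can itself be improved. For the normal distribution it can. This follows from Brown [6], and Shao and Strawderman [13] constructed an improvement. Recent work on smooth substitutes for $\delta_c^+$, such as [11], also assumes normality. For other spherical densities, Maruyama and Takemura [10] proved the admissibility of generalized Bayes estimators with smooth priors, but their results do not apply to $\delta_c^+$. Bock [4, Subsection 2b] describes $\delta_c^+$ as inadmissible, with no restriction on $f$. She recommends it because it returns the guess when the data are near the guess, and because it uses so little knowledge of $f$.

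Section 2 shows that inadmissibility does hold when $p\ge4$, $f$ is nonincreasing and $c\ne R^2$. It also shows that inadmissibility fails for a large class of densities with bounded support. For nonincreasing $f$ that is regular near $R$, one integral over the edge of the support decides the case $c=R^2$, and the shape of $f$ elsewhere plays no part.

Section 3 treats the situation for which (B) is suited, where $\sigma^2$ is known and $f$ is any density satisfying the assumptions of (B). It finds exactly the values of $c$ for which one estimator improves on $\delta_c^+$ for all these densities. Section 4 gives admissible estimators for the guess that $\theta$ lies in a ball, when $R<\infty$ and $f$ is positive on $(0,R)$.

The main tool is an explicit prior under which $\delta_{R^2}(x)$ is exactly the posterior mean for all $\|x\|>R$. It exists for every $f$ with bounded support. For the different constant $c=(p-2)\sigma^2$, the harmonic prior has this property, as can be read from formula (1.3) of [10]. The prior is combined with three established ideas: the stepwise Bayes argument of Hsuan [8], the method of Blyth [3] with the squared cutoffs of Brown and Hwang [7], and the decomposition into uniform distributions used in [5].

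Three matters are not settled here: the necessity of $c=R^2$ when $p=3$ or $f$ is not monotone, the exact criterion for irregular edges, and losses other than squared error.

The letter $C$ denotes a positive constant which may change from one occurrence to the next. The lemmas are in the Appendix.

## Section 2. The positive part estimator for a given density

### Subsection 2a: The classification

Let $f$ be nonincreasing with $R<\infty$, and put $\varphi(v)=f(R-v)$. Say that $f$ has a *regular edge* if one of the following holds for all small $v>0$:

- $\varphi(2v)\le C\varphi(v)$;
- $v^{-\alpha}\varphi(v)$ is nondecreasing, for some fixed $\alpha>1$.

The first alternative covers a jump at $R$ and any regularly varying decay. The second covers faster decay, such as $e^{-1/v}$.

**Theorem 1.** *Let $f$ be nonincreasing.*

*(i) If $p\ge4$ and $c\ne R^2$, then $\delta_c^+$ is inadmissible. In particular it is inadmissible for every $c>0$ when $p\ge4$ and $R=\infty$.*

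*(ii) If $p\ge3$, $R<\infty$ and $f$ has a regular edge, then $\delta_{R^2}^+$ is admissible if and only if*
$$E(R-\|Z\|)^{-2}=\infty. \tag{1}$$

The proof is completed at the end of Subsection 2c. The sufficiency of (1) is proved under weaker assumptions in Corollary 1.

**Examples.**

(1) Condition the $N(\theta,I)$ distribution on the event $\|X-\theta\|^2\le c$. Then $\delta_c^+$ is admissible, for every $c>0$ and $p\ge3$. The same holds for the multivariate $t$, and for any other positive nonincreasing density, truncated in this way.

(2) In the truncated normal case take $c=\kappa p$ with $1<\kappa<2$. Here $q(r)=1-e^{-(c-r^2)/2}$ is nonincreasing, and $\sigma^2\to1$ as $p\to\infty$. By (B), $\delta_c^+$ is admissible and minimax for all large $p$. The total variation distance from the normal distribution is
$$P(\chi^2_p>\kappa p)\le(\kappa e^{1-\kappa})^{p/2}.$$
Thus every estimator that dominates $\delta_{\kappa p}^+$ under normality ceases to do so after an exponentially small change in the error distribution.

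(3) Let $f(r)$ be proportional to $(R^2-r^2)^a$ on $[0,R)$, with $a\ge0$. Then $\delta_{R^2}^+$ is admissible if and only if $a\le1$. Here $q(r)=(R^2-r^2)/(2a+2)$ and $\sigma^2=R^2/(p+2a+2)$, so it is minimax when $p\ge2a+6$.

(4) Since $R^2\ge p\sigma^2$, the customary constant $c=(p-2)\sigma^2$ gives an inadmissible $\delta_c^+$ for every nonincreasing $f$ when $p\ge4$.

### Subsection 2b: Priors that reproduce the James–Stein estimator

No monotonicity of $f$ is assumed in this subsection. The following condition excludes only extremely fast decay at the edge:
$$\int_0^R\log P(\|Z\|>r)\,dr>-\infty. \tag{2}$$

**Theorem 2.** *Let $p\ge3$ and $R\le b<\infty$. Let $\delta$ be an estimator such that $\delta(x)-x$ is bounded and $\delta(x)=\delta_c(x)$ for $\|x\|>b$. Assume one of the following.*

*Case A: $(p-2)\sigma^2\le c<bR$.*

*Case B: $b=R$, $c=R^2$, and (1) and (2) hold.*

*If the risk of $\delta^*$ is nowhere larger than that of $\delta$, and $\delta^*=\delta$ almost everywhere on $\{\|x\|\le b\}$, then $\delta^*=\delta$ almost everywhere on $\mathbb R^p$.*

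**Corollary 1.** *Let $p\ge3$ and $R<\infty$. Assume that $f>0$ almost everywhere on $(0,R)$ and that (1) and (2) hold. Then any estimator whose risk is nowhere larger than that of $\delta_{R^2}^+$ equals $\delta_{R^2}^+$ almost everywhere. In particular $\delta_{R^2}^+$ is admissible.*

**Proof of Theorem 2.** For $\lambda>0$ define
$$M(\lambda)=Ee^{\lambda Z_1},\qquad \psi(\lambda)=\frac{M'(\lambda)}{M(\lambda)},\qquad A(\lambda)=\exp\int_1^\lambda\frac{c\,ds}{\psi(s)} .$$
The function $\psi$ increases from $0$ to $R$, and $\psi(\lambda)=\sigma^2\lambda+O(\lambda^3)$ as $\lambda\to0$.

Let $k(r)=r^{1-p/2}K_{p/2-1}(r)$, where $K_{p/2-1}$ is the modified Bessel function of the second kind. The Bessel potential $w(\theta)=k(\lambda\|\theta\|)$ is positive and integrable, and it satisfies $\Delta w=\lambda^2w$ away from the origin. Also
$$k(r)\le Cr^{2-p}\quad(r\le1),\qquad k(r)\le Cr^{-(p-1)/2}e^{-r}\quad(r\ge1). \tag{3}$$

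Let $r=\|x\|>b$. By Lemma 1, the prior density $k(\lambda\|\theta\|)$ has marginal density $M(\lambda)k(\lambda r)$ at $x$, and
$$
\begin{aligned}
\int(\theta-\delta_c(x))f(\|x-\theta\|)k(\lambda\|\theta\|)\,d\theta
&=\frac{x}{r^2}\big\{M'(\lambda)\,rk'(\lambda r)+cM(\lambda)k(\lambda r)\big\}\\
&=\frac{x}{r^2}\,\frac{M'(\lambda)}{A(\lambda)}\,\frac{\partial}{\partial\lambda}\big\{A(\lambda)k(\lambda r)\big\}.
\end{aligned}\tag{4}
$$
Multiplying by $A/M'$ turns the right side into an exact derivative in $\lambda$. This dictates the choice of prior.

Let $h$ be Lipschitz, with compact support in $(0,\infty)$, and equal to $1$ on $[1,2]$. Consider the finite prior with density
$$\pi_h(\theta)=\int_0^\infty h(\lambda)^2\,\frac{A(\lambda)}{M'(\lambda)}\,k(\lambda\|\theta\|)\,d\lambda. \tag{5}$$
Write $m_h$ for its marginal density, and put
$$N_h(x)=\int(\theta-\delta(x))f(\|x-\theta\|)\pi_h(\theta)\,d\theta.$$
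For $r>b$, equation (4) and integration by parts give
$$m_h(x)=\int h^2\frac{A}{\psi}\,k(\lambda r)\,d\lambda,\qquad N_h(x)=-\frac{2x}{r^2}\int hh'A\,k(\lambda r)\,d\lambda .$$
By the Cauchy–Schwarz inequality,
$$\int_{\|x\|>b}\frac{\|N_h\|^2}{m_h}\,dx\le4\int_0^\infty (h')^2W\,d\lambda, \tag{6}$$
where
$$W(\lambda)=A(\lambda)\psi(\lambda)\int_{\|x\|>b}\frac{k(\lambda\|x\|)}{\|x\|^2}\,dx.$$

Now put $g=\delta^*-\delta$. Both estimators have bounded risk, so $E_\theta\|g\|^2$ is bounded in $\theta$. The assumption on the risks says that
$$E_\theta\|g\|^2\le2E_\theta[g\cdot(\theta-\delta)].$$
Integration against $\pi_h$ gives $\int\|g\|^2m_h\le2\int g\cdot N_h$, with both sides finite. Since $g$ vanishes almost everywhere on $\{\|x\|\le b\}$, the Cauchy–Schwarz inequality and (6) yield
$$\int_{\|x\|>b}\|g(x)\|^2\Big\{\int_1^2\frac A\psi\,k(\lambda\|x\|)\,d\lambda\Big\}dx\le\int\|g\|^2m_h\le16\int(h')^2W\,d\lambda. \tag{7}$$

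Choose $h$ to vanish outside $[1/n,n]$, with $h'$ a constant multiple of $1/W$ on each of $(1/n,1)$ and $(2,n)$. Then
$$\int(h')^2W\,d\lambda=\Big(\int_{1/n}^1\frac{d\lambda}W\Big)^{-1}+\Big(\int_2^n\frac{d\lambda}W\Big)^{-1}.$$
This tends to zero by Lemma 2. The left side of (7) does not depend on $n$, and the factor in braces is positive. Hence $g=0$ almost everywhere. q.e.d.

**Proof of Corollary 1.** The risk of $\delta_{R^2}^+$ at $\theta=0$ is zero. A competitor whose risk is nowhere larger must therefore vanish almost everywhere on $\{\|x\|\le R\}$. Case B of Theorem 2 now applies. q.e.d.

**Remark 1.** Take $c=R^2$ and $h\equiv1$ in (5). As $\lambda\to\infty$, both $\log A$ and $\log M'$ are $R\lambda+o(\lambda)$. As $\lambda\to0$, $A=O(\lambda^p)$. So the prior density is finite for $\theta\ne0$, and $A(\lambda)k(\lambda r)$ tends to zero at both ends when $r>R$. By (4), the posterior mean is exactly $\delta_{R^2}(x)$ for $\|x\|>R$.

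Thus $\delta_{R^2}^+$ is a stepwise Bayes estimator whenever $R<\infty$ and $f$ is positive on $(0,R)$. The first prior is the point mass at the guess. The second is used only for observations that are impossible under the first. The second prior is improper, and Example 3 shows that this representation alone does not imply admissibility.

### Subsection 2c: Estimators that dominate the positive part estimator

For a bounded vector function $g$ and $\tau>0$, the risk of $\delta_c^+$ minus the risk of $\delta_c^++\tau g$ is
$$2\tau L(\theta)-\tau^2E_\theta\|g(X)\|^2,\qquad L(\theta)=E_\theta\big[g(X)\cdot(\theta-\delta_c^+(X))\big]. \tag{8}$$
So $\delta_c^+$ is inadmissible if $E_\theta\|g\|^2\le CL(\theta)$ for all $\theta$ and $L$ is not identically zero. By a change of scale it is enough to treat $c=1$. Write $t=\|\theta\|$.

**Theorem 3.** *Let $p\ge4$ and let $f$ be nonincreasing with $1<R\le\infty$. Put $g(x)=\gamma(\|x\|^2)x$, where*
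$$\gamma(y)=\begin{cases}H,&0\le y\le1,\\-1,&1<y\le1+\varepsilon,\\ 1/4,&1+\varepsilon<y\le1+2\varepsilon,\\0,&y>1+2\varepsilon,\end{cases}$$
*and $H\ge1$ is the constant of Lemma 3, which depends only on $p$. Then $\delta_1^++\tau g$ dominates $\delta_1^+$ for suitable $\varepsilon,\tau>0$.*

*Given $\rho_0>1$ and $C_0$, one pair $(\varepsilon,\tau)$ serves for all nonincreasing $f$ such that*
$$f\le C_0,\qquad f(\rho_0)\ge1/C_0,\qquad f(1)-f(r)\le C_0(r-1)\quad(1\le r\le\rho_0). \tag{9}$$

**Proof of Theorem 3.** Write $f(r)=\mu((r,\infty))$ for a measure $\mu$ on $(0,\infty)$. Then $\int\rho^p\mu(d\rho)<\infty$. Fix $\rho_0>1$ with $f(\rho_0)>0$. In this proof $\varepsilon$ is small, and constants do not depend on $\varepsilon$, $t$ or $\rho$.

Let $B_\rho$ be the ball with center $\theta$ and radius $\rho$. Then $L(\theta)=\int(I+J)\,\mu(d\rho)$, where
$$I=\int_{B_\rho}\gamma(\|x\|^2)\,\theta\cdot x\,dx,\qquad J=-\int_{B_\rho}\gamma(\|x\|^2)(\|x\|^2-1)^+dx .$$
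Let $V$ be the volume of $B_\rho\cap\{\|x\|^2\le1+2\varepsilon\}$, and let $U$ be the integral of $\theta\cdot x$ over this set. It will be shown that
$$L(\theta)\ge C\varepsilon^2\int V\,\mu(d\rho)=C\varepsilon^2P_\theta(\|X\|^2\le1+2\varepsilon). \tag{10}$$
The probability on the right is positive at $\theta=0$, and $E_\theta\|g\|^2$ is at most $2H^2$ times that probability. So (8) and (10) prove the theorem.

With $\ell$ as in Lemma 3, call the pair $(t,\rho)$ *exceptional* if
$$\max(t,\rho)>1,\qquad(t-\rho)^2\ge1-\varepsilon,\qquad(t+\rho)^2\le1+\ell\varepsilon. \tag{11}$$
For all other pairs, Lemma 3 gives $I\ge U/50\ge0$.

*Step 1: pairs that are not exceptional.* Let $S(y)$ be the fraction of the sphere $\|x\|^2=y$ that lies in $B_\rho$. For $t>0$, a point of norm $r$ lies in $B_\rho$ when the cosine of its angle with $\theta$ exceeds
$$w(r)=(r^2+t^2-\rho^2)/(2rt).$$

Suppose first that $t^2-\rho^2\le1$. Then $w$ is nondecreasing for $r\ge1$, so $S$ is nonincreasing on $[1,\infty)$. This is also clear when $t=0$. Polar coordinates give
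$$J\ge CS(1+\varepsilon)\,\varepsilon^2\Big\{\frac12-\frac38(1+2\varepsilon)^{p/2-1}\Big\}\ge C\varepsilon^2S(1+\varepsilon). \tag{12}$$
This bound holds for exceptional pairs as well.

Suppose next that $t^2-\rho^2>1$. On $B_\rho$ we have $2\theta\cdot x\ge\|x\|^2+t^2-\rho^2>1$. Hence $U\ge V/2$ and $J\ge-\varepsilon V/2\ge-\varepsilon U$.

Every pair that is not exceptional therefore satisfies
$$I+J\ge\begin{cases}U/50+C\varepsilon^2S(1+\varepsilon)&\text{if }t^2-\rho^2\le1,\\ U/100\ \ge\ V/200&\text{if }t^2-\rho^2>1.\end{cases} \tag{13}$$

*Step 2: $t\ge2$.* No pair is exceptional. If $t^2-\rho^2\le1$, then $w(\sqrt{1+\varepsilon})\le3/4$, so $S(1+\varepsilon)\ge C$. Since $V$ is bounded, (13) gives $I+J\ge C\varepsilon^2V$ for all $\rho$. This proves (10).

*Step 3: $t<2$.* Choose a unit vector $e$ with $\theta=te$. If $\rho>\rho_0$, the pair is not exceptional, and $B_\rho$ contains the ball of radius $\rho_0-1$ about $e$. Both $S(1+\varepsilon)$ and $V$ are then bounded below. By (13), these radii contribute to $L(\theta)$ at least
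$$Cf(\rho_0)\varepsilon^2. \tag{14}$$
The other pairs that are not exceptional contribute a nonnegative amount.

For an exceptional pair, $4t\rho\le(\ell+1)\varepsilon$. So one of $t,\rho$ lies in $(1,1+\ell\varepsilon]$ and the other is at most $\ell\varepsilon$.

*Subcase a: $t\le\ell\varepsilon$ and $1<\rho\le1+\ell\varepsilon$.* Here $J\ge0$ by (12). By (17) of Lemma 3, only the shell on which $\gamma=-1$ makes a negative contribution to $I$. Thus $I\ge-Ct\varepsilon\ge-C\varepsilon^2$. These pairs contribute at least
$$-C\varepsilon^2\{f(1)-f(1+\ell\varepsilon)\},$$
which is $o(\varepsilon^2)$ by right continuity.

*Subcase b: $\rho\le\ell\varepsilon$ and $1<t\le1+\ell\varepsilon$.* These pairs contribute at least $-C\int_{(0,\ell\varepsilon]}\rho^p\mu(d\rho)$. If $f$ is bounded, this is at least $-C\varepsilon^p\sup f$, which is $o(\varepsilon^2)$.

If $f$ is unbounded, the same integral still tends to zero, and $\mu([\rho_1,1))>0$ for some $\rho_1\in(0,1)$. For $\rho_1\le\rho<1$ the pair is not exceptional. Moreover $\theta\cdot x\ge0$ on $B_\rho$, and $B_\rho$ contains the ball of radius $\rho_1/2$ about $e$, on which $\theta\cdot x\ge1/2$. Hence $U\ge C$. By (13), these radii contribute a fixed positive amount, which for small $\varepsilon$ outweighs the exceptional pairs.

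In all cases $L(\theta)$ is at least half of (14) for small $\varepsilon$, uniformly in $t<2$. This proves (10). Under (9), all the constants and $o(\varepsilon^2)$ terms are controlled by $p$, $\rho_0$ and $C_0$, which gives the last assertion. q.e.d.

**Theorem 4.** *Let $p\ge3$ and let $f$ be nonincreasing, with $R=1$ and a regular edge. If $E(1-\|Z\|)^{-2}<\infty$, then $\delta_1^+$ is inadmissible.*

**Proof of Theorem 4.** Let $\Gamma$ be the function in Lemma 4. Put $g(x)=0$ for $\|x\|\le1$, and
$$g(x)=\Gamma(u)e^{-\kappa u}x,\qquad u=\|x\|-1>0,$$
where $\kappa$ is chosen below. Write $u=\|X\|-1$ and $v=1-\|Z\|$. When $u>0$,
$$X\cdot(\theta-\delta_1^+(X))=\tfrac12\big(t^2+2-\|X\|^2-\|Z\|^2\big)=v-u+\tfrac12(t^2-u^2-v^2). \tag{15}$$

*Case 1: $t>1/2$.* Where $g\ne0$ we have $u\le1/24$, so the middle expression in (15) is at least $1/16$. Since $\Gamma$ is bounded, $E_\theta\|g\|^2\le CL(\theta)$. Also $L(\theta)>0$ when $t=1$.

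*Case 2: $t\le1/2$.* If $t=0$ then $g(X)=0$, so assume $t>0$. The pair $(r,\rho)=(\|X\|,\|Z\|)$ has density
$$Ct^{2-p}\,r\rho f(\rho)\big[(t^2-(r-\rho)^2)((r+\rho)^2-t^2)\big]^{(p-3)/2}$$
on the set $|r-\rho|<t<r+\rho$. For $u,v>0$ this set is $u+v<t$, and there (15) is at least $v-u$. Define
$$T(s)=(t^2-s^2)^{(p-3)/2}\,1\{s<t\},$$
$$Q(u,v)=(1+u)(1-v)\big[(2+u-v)^2-t^2\big]^{(p-3)/2}e^{-\kappa u}.$$

The logarithm of $e^{\kappa u}Q(u,v)$ has bounded derivatives on $\{u,v\ge0,\ u+v\le t\}$, uniformly in $t\le1/2$. So $\kappa$ can be chosen, depending only on $p$, such that $Q(u,v)\ge Q(v,u)$ whenever $v\ge u$. Also $Q$ lies between two positive constants.

Interchange $u$ and $v$ in the part of the integral for $L$ where $v<u$. With $\varphi(v)=f(1-v)$, this gives
$$L(\theta)\ge Ct^{2-p}\iint_{v>u>0}(v-u)\big\{\Gamma(u)\varphi(v)-\Gamma(v)\varphi(u)\big\}Q(u,v)T(u+v)\,du\,dv .$$
The integrand is nonnegative by Lemma 4(a). Keep only the region $v\ge3u$, where $v-u\ge2u$, and apply Lemma 4(b). Then
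$$L(\theta)\ge Ct^{2-p}\int_0^tT(s)\int_0^{s/4}\Gamma(u)^2\varphi(s-u)\,du\,ds. \tag{16}$$
On the other hand,
$$E_\theta\|g\|^2\le Ct^{2-p}\int_0^tT(s)\int_0^s\Gamma(u)^2\varphi(s-u)\,du\,ds .$$
Since $\varphi$ is nondecreasing, Lemma 4(c) gives
$$\int_0^s\Gamma(u)^2\varphi(s-u)\,du=4\int_0^{s/4}\Gamma(4u)^2\varphi(s-4u)\,du\le C\int_0^{s/4}\Gamma(u)^2\varphi(s-u)\,du.$$
Comparison with (16) shows that $E_\theta\|g\|^2\le CL(\theta)$, with $C$ independent of $t$. The theorem follows from (8). q.e.d.

**Proof of Theorem 1.** (i) For $c<R^2$, apply Theorem 3 after a change of scale. For $c>R^2$, project $\delta_c^+(X)$ onto the closed ball of radius $R$ about $X$. That ball contains $\theta$, so the loss never increases. The loss strictly decreases when $R<\|X\|<\sqrt c$, and this event has positive probability for some $\theta$.

(ii) Necessity is Theorem 4. Suppose that (1) holds. The second alternative for a regular edge would give $\varphi(v)\le Cv^\alpha$, contradicting (1). So $\varphi(2v)\le C\varphi(v)$ for small $v$. Iteration gives $\varphi(v)\ge Cv^m$ near zero for some $m$. This implies (2), and Corollary 1 applies. q.e.d.

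## Section 3. Known variance and unknown density

Fix $\sigma^2$. Let $\mathcal F$ be the class of densities with $E\|Z\|^2=p\sigma^2$ for which $f$ and $q$ are both nonincreasing. It contains the normal density. In this section the unknown parameter is the pair $(\theta,f)\in\mathbb R^p\times\mathcal F$. To dominate $\delta_c^+$, an estimator must be at least as good for every pair and better for some pair.

**Theorem 5.** *Let $p\ge4$ and $c>0$. In the model $\mathbb R^p\times\mathcal F$, the estimator $\delta_c^+$ is admissible if and only if $c\ge(p+2)\sigma^2$. It is both admissible and minimax if and only if*
$$(p+2)\sigma^2\le c\le2(p-2)\sigma^2 .$$

**Remark 2.** This interval is nonempty exactly when $p\ge6$. Its left end exceeds the James–Stein constant $(p-2)\sigma^2$ by $4\sigma^2$ in every dimension. For $c$ in the interval, any improvement on $\delta_c^+$ requires more knowledge of $f$ than was used in (B) to prove minimaxity.

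**Proof of Theorem 5.** Let $c\ge(p+2)\sigma^2$. For $a\ge0$, consider the density proportional to $e^{-ar^2}$ on $[0,\sqrt c)$. Its coordinate variance is continuous in $a$, equals $c/(p+2)$ at $a=0$, and tends to zero as $a\to\infty$. Choose $a$ so that this variance is $\sigma^2$. The function
$$q(r)=\tfrac12\int_0^{c-r^2}e^{-as}\,ds$$
is nonincreasing, so the density belongs to $\mathcal F$. By Corollary 1, an estimator which is at least as good as $\delta_c^+$ for this density equals $\delta_c^+$ almost everywhere. It then has the same risk for every member of $\mathcal F$. Thus $\delta_c^+$ is admissible.

Let $c<(p+2)\sigma^2$, and change the scale so that $c=1$. By Lemma 5, the bounds (9) hold throughout $\mathcal F$ with common constants. Theorem 3 then gives one estimator that dominates $\delta_1^+$ for every $f\in\mathcal F$.

Minimaxity for $c\le2(p-2)\sigma^2$ is (B). For the converse, take a member of $\mathcal F$ with bounded support. For large $t=\|\theta\|$, a Taylor expansion shows that the risk of $\delta_c^+$ exceeds $p\sigma^2$ by
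$$c^2E\|X\|^{-2}-2cE\big[Z\cdot X/\|X\|^2\big]=c\{c-2(p-2)\sigma^2\}t^{-2}+O(t^{-3}).$$
This is eventually positive if $c>2(p-2)\sigma^2$. q.e.d.

## Section 4. Admissible estimators when the guess is a ball

Suppose that $\theta$ is thought to lie in $K=\{\|\theta\|\le G\}$, with $G\ge0$. The positive part estimator that Bock [4, Section 3] proposes for this guess coincides with $\delta_c$ far from $K$. For bounded errors, the next theorem gives admissible estimators with the same behavior. They take values in $K$ whenever the observation is compatible with the guess.

**Theorem 6.** *Let $p\ge3$, $R<\infty$, and $f>0$ almost everywhere on $(0,R)$. Let $\nu$ be a probability measure whose support is $K$, and let $(p-2)\sigma^2\le c<R(R+G)$. Then*
$$\delta(X)=\begin{cases}E_\nu[\theta\mid X]&\text{if }\|X\|<R+G,\\(1-c/\|X\|^2)X&\text{if }\|X\|\ge R+G\end{cases}$$
*is admissible.*

**Remark 3.** No condition at the edge is needed, and the constant $c=(p-2)\sigma^2$ is always allowed. For $G=0$, $\delta$ is a preliminary test estimator of the type considered by Sclove, Morris and Radhakrishnan [12]. Minimaxity is not asserted for $G>0$. For $G=0$, the following corollary gives discontinuous estimators that are both admissible and minimax.

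**Corollary 2.** *Let $p\ge4$, let $f$ and $q$ be nonincreasing, and let $R^2<2(p-2)\sigma^2$. Then $1\{\|X\|\ge R\}\,\delta_c(X)$ is admissible and minimax for all $c<R^2$ sufficiently close to $R^2$.*

**Proof of Theorem 6.** Let $D$ be a subset of $\{\|x\|<R+G\}$ of positive Lebesgue measure. Then $P_\theta(X\in D)>0$ on a nonempty relatively open subset of $K$. Hence the marginal density of $\nu$ is positive almost everywhere on $\{\|x\|<R+G\}$. It vanishes almost everywhere outside this ball, so $\delta$ is Bayes for $\nu$, with finite Bayes risk.

An estimator whose risk is nowhere larger than that of $\delta$ is also Bayes for $\nu$. It therefore equals $\delta$ almost everywhere on the ball. Now apply Case A of Theorem 2 with $b=R+G$. q.e.d.

**Proof of Corollary 2.** Admissibility is Theorem 6 with $G=0$. For $\|\theta\|>2R$ the risk is that of $\delta_c$, which is at most $p\sigma^2$ by (B).

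The estimator $\delta_{R^2}$ is a proper convex combination of $X$ and $\delta_{2(p-2)\sigma^2}$. By (B) and the strict convexity of the loss, its risk is less than $p\sigma^2$ at every $\theta$. The same is then true of $\delta_{R^2}^+$. The risk of $\delta_{R^2}^+$ is continuous, so its maximum over $\|\theta\|\le2R$ is less than $p\sigma^2$. As $c\uparrow R^2$, the estimator in the corollary converges uniformly to $\delta_{R^2}^+$. So its risk on this set is also less than $p\sigma^2$ for $c$ near $R^2$. q.e.d.

## Appendix

In Lemmas 1 and 2 the notation is that of the proof of Theorem 2.

**Lemma 1.** *If $r=\|x\|>R$ and $\lambda>0$, then*
$$\int f(\|x-\theta\|)k(\lambda\|\theta\|)\,d\theta=M(\lambda)k(\lambda r),$$
$$\int(\theta-x)f(\|x-\theta\|)k(\lambda\|\theta\|)\,d\theta=M'(\lambda)k'(\lambda r)\,x/r .$$

**Proof.** Let $w$ be any solution of $\Delta w=\lambda^2w$ in a neighborhood of the closed ball of radius $R$ about $x$. Its spherical mean about $x$ is a radial solution which is regular at the center. So its mean over the sphere of radius $\rho$ is $w(x)$ times a factor depending only on $\lambda\rho$. The same is true of each component of $\nabla w$.

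By the divergence theorem,
$$\int_{\|z\|=\rho}z\,w(x+z)\,dS=\rho\int_{\|z\|<\rho}\nabla w(x+z)\,dz.$$
Consequently
$$Ew(x+Z)=a_0w(x),\qquad E[Zw(x+Z)]=a_1\nabla w(x),$$
where $a_0$ and $a_1$ do not depend on $w$. The choice $w(\theta)=e^{\lambda\theta_1}$ gives $a_0=M(\lambda)$ and $a_1=M'(\lambda)/\lambda$. Now take $w(\theta)=k(\lambda\|\theta\|)$, whose singularity lies outside the ball. q.e.d.

**Lemma 2.** *In both cases of Theorem 2, $\int_0^1d\lambda/W=\int_1^\infty d\lambda/W=\infty$.*

**Proof.** Polar coordinates give
$$W(\lambda)=CA(\lambda)\psi(\lambda)\,\lambda^{2-p}\int_{\lambda b}^\infty k(s)s^{p-3}\,ds .$$
In both cases $c\ge(p-2)\sigma^2$, so $A(\lambda)\le C\lambda^{c/\sigma^2}\le C\lambda^{p-2}$ for $\lambda\le1$. By (3), $W(\lambda)\le C\lambda\log(1/\lambda)$ for $\lambda\le1/2$. This proves the first divergence.

For $\lambda\ge1$, (3) gives
$$W(\lambda)\le CA(\lambda)\lambda^{-(p+1)/2}e^{-b\lambda}.$$

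*Case A.* Since $\log A(\lambda)\sim c\lambda/R$ and $c/R<b$, the function $W$ tends to zero at infinity.

*Case B.* Write $Z_1=\|Z\|\xi$, where $\xi$ is a coordinate of a uniform unit vector independent of $\|Z\|$. Then $P(\xi\ge1-s)\ge Cs^{(p-1)/2}$ for $0<s\le1$.

Put $\eta=R-\psi$, which decreases from $R$ to $0$. For $0<v<R$, Markov's inequality gives
$$\int_0^\infty(\eta-v)^+d\lambda=\sup_{\lambda\ge0}\{(R-v)\lambda-\log M(\lambda)\}\le-\log P(Z_1\ge R-v).$$
Moreover
$$P(Z_1\ge R-v)\ge P\Big(\xi\ge1-\frac v{2R}\Big)P\Big(\|Z\|>R-\frac v2\Big)\ge Cv^{(p-1)/2}P\Big(\|Z\|>R-\frac v2\Big).$$
Since $\int_0^R(\eta-v)^+dv=\eta^2/2$, integration over $v$ and (2) show that $\int_0^\infty\eta^2d\lambda<\infty$.

The identity $R^2/\psi=2R-\psi+\eta^2/\psi$ now gives $A(\lambda)\le Ce^{2R\lambda}/M(\lambda)$ for $\lambda\ge1$. Restricting to the event $\xi\ge1-1/\lambda$ gives
$$M(\lambda)\ge C\lambda^{-(p-1)/2}Ee^{\lambda\|Z\|}.$$
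Therefore $1/W(\lambda)\ge C\lambda\,Ee^{-\lambda(R-\|Z\|)}$ for $\lambda\ge1$. By (1),
$$\int_1^\infty\frac{d\lambda}{W}\ge C\Big\{E(R-\|Z\|)^{-2}-\frac12\Big\}=\infty .$$
q.e.d.

**Lemma 3.** *Use the notation of Theorem 3 and its proof, with $p\ge4$ and $0<\varepsilon<1$. Put $n=(p-1)/2$, $y_\pm=(t\pm\rho)^2$, and*
$$\Phi(y)=\big\{[(y-y_-)(y_+-y)]^+\big\}^n.$$
*For $t>0$ and bounded measurable $\chi$,*
$$\int_{B_\rho}\chi(\|x\|^2)\,\theta\cdot x\,dx=C_pt^{2-p}\int_0^\infty\chi(y)\Phi(y)\,dy, \tag{17}$$
*where $C_p>0$ depends only on $p$. There are $H\ge1$ and $\ell>2$, depending only on $p$, such that $I\ge U/50$ whenever (11) fails.*

**Proof.** The integral of $\theta\cdot x$ over the part of the sphere $\|x\|=r$ in $B_\rho$ is a constant times $tr^p\{(1-w(r)^2)^+\}^n$. Since
$$4r^2t^2(1-w(r)^2)=(r^2-y_-)(y_+-r^2),$$
the substitution $y=r^2$ gives (17).

If $t=0$, then $I=U=0$. Assume $t>0$. Let $\Phi_0,\Phi_1,\Phi_2$ be the integrals of $\Phi$ over $[0,1]$, $[1,1+\varepsilon]$ and $[1+\varepsilon,1+2\varepsilon]$. It must be shown that
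$$H\Phi_0-\Phi_1+\Phi_2/4\ge(\Phi_0+\Phi_1+\Phi_2)/50. \tag{18}$$
Because $p\ge4$, we have $2^{n+1}-1>9/2$. So there are $s\in(0,1/2)$ and $\ell>2$ such that
$$\Big(1-\frac2\ell\Big)^n\int_1^2(z+s)^n\,dz\ge\frac92\int_0^1(z+s)^n\,dz. \tag{19}$$
Put $H=2(1+2/s)^{n+1}$. If $y_+\le1$, then $\Phi_1=\Phi_2=0$ and (18) is clear. Assume $y_+>1$, and put $y^*=\min(y_+,1+2\varepsilon)$.

*Case 1: $y_-<1-s\varepsilon$ or $\max(t,\rho)\le1$.* In this case $y_-<1$ and
$$y^*-1\le(2/s)(1-y_-).$$
Under the first alternative this is immediate. Under the second, with $m=\min(t,\rho)$, it follows from
$$1-y_-\ge1-(1-m)^2\ge m,\qquad y_+-1\le(1+m)^2-1\le3m.$$
The function $\Phi(y)/(y-y_-)^n$ is nonincreasing for $y>y_-$. Hence
$$\Phi_0+\Phi_1+\Phi_2\le\Big(\frac{y^*-y_-}{1-y_-}\Big)^{n+1}\Phi_0\le\frac H2\,\Phi_0,$$
which implies (18).

*Case 2: $y_-\ge1-s\varepsilon$ and $\max(t,\rho)>1$.* Since (11) fails, $y_+>1+\ell\varepsilon$. Write $y=1+\varepsilon z$ with $0\le z\le2$. The ratio $(y-y_-)^+/(z+s)$ is nondecreasing in $z$. The smallest value of $y_+-y$ on this range is at least $1-2/\ell$ times its largest value. So (19) gives $\Phi_2\ge\frac92\Phi_1$. Then
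$$\Phi_2/4-\Phi_1\ge\Phi_2/36\ge(\Phi_1+\Phi_2)/44,$$
which implies (18). q.e.d.

**Lemma 4.** *Under the assumptions of Theorem 4, put $\varphi(v)=f(1-v)$. There is a bounded function $\Gamma$ on $(0,\infty)$, positive on an interval $(0,v_1]$ with $v_1\le1/24$ and zero beyond it, such that:*

*(a) $\Gamma/\varphi$ is nonincreasing on $(0,1)$;*

*(b) $\Gamma(u)\varphi(v)-\Gamma(v)\varphi(u)\ge C\,\Gamma(u)^2\varphi(v)/u$ for $0<2u\le v<1$;*

*(c) $\Gamma(4u)\le C\,\Gamma(u)$ for $u>0$.*

**Proof.** Take $\varphi_1=\varphi$ under the first alternative for a regular edge, and $\varphi_1(v)=v^\alpha$ under the second. For small enough $v_1$, both $\varphi_1$ and $\varphi/\varphi_1$ are positive and nondecreasing on $(0,2v_1]$, and $\varphi_1(2v)\le C\varphi_1(v)$ for $v\le v_1$. In either case
$$\Psi(u)=\int_0^u\varphi_1(v)v^{-2}\,dv$$
is finite. Put $\Gamma=\varphi_1/\Psi$ on $(0,v_1]$ and $\Gamma=0$ beyond.

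Since $\Psi(u)\ge\varphi_1(u/2)/u$, we have $\Gamma(u)\le Cu$, so $\Gamma$ is bounded. Properties (a) and (c) follow from the stated properties of $\varphi_1$ and the monotonicity of $\Psi$.

For (b) it suffices to take $u\le v_1$. We have $\Psi(2u)-\Psi(u)\ge\varphi_1(u)/(2u)$. A change of variable gives $\Psi(2u)\le C\Psi(u)$. Hence, for $v\ge2u$,
$$1-\frac{\Gamma(v)/\varphi(v)}{\Gamma(u)/\varphi(u)}\ge1-\frac{\Psi(u)}{\Psi(2u)}\ge\frac{C\,\Gamma(u)}u .$$
Multiplication by $\Gamma(u)\varphi(v)$ gives (b). q.e.d.

**Lemma 5.** *If $(p+2)\sigma^2>1$, then (9) holds for all $f\in\mathcal F$, with $\rho_0>1$ and $C_0$ depending only on $p$ and $\sigma^2$.*

**Proof.** All constants here depend only on $p$ and $\sigma^2$. Fubini's theorem gives
$$Eq(\|Z\|)=\sigma^2,\qquad E\big[q(\|Z\|)\|Z\|^2\big]=E\|Z\|^4/(p+2).$$
Since $q$ is nonincreasing, Chebyshev's inequality for oppositely ordered functions yields $E\|Z\|^4\le p(p+2)\sigma^4$.

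With $\mu$ as in the proof of Theorem 3, $Z$ is uniform on a ball whose random radius $\rho$ has distribution $\operatorname{vol}(B_\rho)\,\mu(d\rho)$. Thus $E\rho^2=(p+2)\sigma^2>1$ and $E\rho^4\le C$. Put $\rho_0^2=(1+E\rho^2)/2$. The inequality
$$E\rho^2-\rho_0^2\le\{E\rho^4\,P(\rho>\rho_0)\}^{1/2}$$
bounds $P(\rho>\rho_0)$ below. By Markov's inequality, $P(\rho_0<\rho\le\rho_2)$ is also bounded below for a suitable constant $\rho_2$. Therefore $f(\rho_0)=\mu((\rho_0,\infty))\ge C$.

It follows that $f(1)$ and $F(1)$ are bounded below. They are bounded above because $f(\|z\|)$ is a probability density and $f$ is nonincreasing. So $q(1)$ lies between two positive constants.

Almost everywhere on $(0,1]$ we have $-(\log F)'(r)=r/q(r)\le1/q(1)$. Hence $F\le C$ and $f=F/q\le C$ on $(0,1]$, and so $f\le C$ everywhere. Finally, for $1\le r\le\rho_0$ we have $f(r)\ge F(r)/q(1)$, so that
$$f(1)-f(r)\le\frac{F(1)-F(r)}{q(1)}\le C(r-1).$$
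q.e.d.
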